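\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[thm]{Definition}
\newtheorem{remark}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\e}{\mathbb{E}}
\newcommand{\os}{\overline{\sigma}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cM}{\mathcal{M}_N}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dto}{\xrightarrow{D}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\spn}{span}

\title[Spurious Phase Transitions of the Joint ML Estimate]{Spurious Phase Transitions of the Joint Maximum Likelihood Estimate in $p$-Spin Curie-Weiss Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

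\begin{document}

\begin{abstract}
We ask where the joint maximum likelihood (ML) estimate of a $p$-spin Curie-Weiss model on $N$ spins goes when there are too few samples for it to be consistent. The answer is that it is drawn to a phase transition which is absent from the model that generated the data. For odd $p$ and one sample, the estimate exists when the limiting magnetization is below an explicit threshold in absolute value, and then it converges to the critical curve, whatever the true parameter. For a fixed number of samples we obtain a censored inverse chi-squared limit whose atoms are critical points. For the model with all interactions of order at most $p$, and $1\ll n\ll N^{p-2}$ samples from a regular point, the locally averaged susceptibility of the fitted model diverges with limiting probability $1$ if $p$ is odd and $\frac12$ if $p$ is even. We compute this probability for $n\asymp N^{p-2}$ and show that it vanishes for larger $n$. Finally, when the model with all odd interactions is fitted to independent fair coins, the estimate converges to the solution of a Chebyshev extremal problem, and has exactly one spurious phase for each coupling that the data cannot determine.
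\end{abstract}

\maketitle

\section{Introduction}

Ising models with higher-order interactions are used to describe binary data in which groups of units act together. The simplest of them are the mean-field models, whose Hamiltonian is a polynomial $f$ in the average magnetization $\os=\frac1N\sum_{i=1}^N\sigma_i$:
\begin{equation}\label{eq:model}
\p_f(\sigma)=\frac{e^{Nf(\os)}}{2^NZ_N(f)},\qquad \sigma\in\{-1,1\}^N .
\end{equation}
The choice $f(x)=\beta x^p+hx$ is the $p$-spin Curie-Weiss model, and we call a model with several powers of $x$ \emph{mixed}. Throughout, $p\ge3$.

The estimation of one parameter of \eqref{eq:model}, with the others known, is well understood. Comets and Gidas \cite{CG} treated the $2$-spin model. Mukherjee, Son and Bhattacharya \cite{MSB} found the limit laws of the marginal maximum likelihood (ML) estimates of $\beta$ and $h$ for all $p\ge3$, building on \cite{cmp}. Can and R\"ollin \cite{CR} and Can and Dang \cite{CD} extended this theory to general and to cubic Hamiltonians. Work on joint estimation has centered on whether consistency is possible \cite{GM,MMK,MSW}, and for one sample from a Curie-Weiss model it is not. About the joint ML estimate itself, \cite[Appendix C]{MSB} shows that it never exists for one sample when $p$ is even. The proof uses the convexity of $x^p$ and says nothing about odd $p$.

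For odd $p$ the estimate does exist on a large part of the parameter space, and with two or more samples it exists for even $p$ too. So one can fit the model and read off the position of the fit in the phase diagram. This raises the question of this paper: \emph{when the data cannot determine the parameters, which model does maximum likelihood return?} We show that it tends to return a model at a phase transition, even when the model is correctly specified and the true parameter is far from any transition.

\begin{itemize}
\item For odd $p$ and one sample, the joint estimate either escapes to infinity or converges to the critical curve. The alternative is decided by an explicit threshold for the magnetization. This gives its limit law at every parameter point (Theorem \ref{thm:one} and Corollary \ref{cor:one}).

\item For a fixed number $n\ge2$ of samples from a regular point with nonzero magnetization, the limit is an inverse chi-squared law, censored at the critical curve (Theorem \ref{thm:fixed}).

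\item In a mixed model with $d\ge3$ parameters and nonzero magnetization, the effect lasts exactly until $n\asymp N^{d-2}$, and we compute its probability below, at and above this threshold (Theorem \ref{thm:prob}). If all orders up to $p$ are present, the probability below the threshold is $1$ for odd $p$ and $\frac12$ for even $p$.

\item Under a sign condition, the limit of the estimate solves a linear extremal problem (Theorem \ref{thm:loc}). For example, fit the interactions of orders $1,3,\dots,p$ to $1\ll n\ll N$ samples of independent fair coins. The estimate converges to a model with $\frac{p+1}{2}$ coexisting phases, the most that any Hamiltonian of degree $p$ can have. The spurious phases then disappear one at a time as $n$ passes $N,N^3,\dots,N^{p-2}$ (Theorem \ref{thm:coins}).
\end{itemize}

\subsection{Related Work on Criticality of Inferred Models}

That fitted models often look critical is a familiar observation in physics and neuroscience. Mastromatteo and Marsili \cite{MM} related it to the divergence of the Fisher information at critical points, and noticed a spurious second peak in a fitted mean-field model. Rostami et al.\ \cite{RPGH} found an unobserved second mode in pairwise fits to neural data. The work closest to ours is that of Di Carlo, Mignacco, Lynn and Bialek \cite{DMLB}; see also Carcamo and Lynn \cite{CL}. They point out that one phase of the $2$-spin model can only produce a bounded susceptibility at a given nonzero mean. Neural recordings exceed the bound, and their numerical fits lie next to the first-order transition. The censoring in Theorem \ref{thm:fixed} is the $p$-spin form of this mechanism. Those fits are of pairwise models to data from outside the model. Here the data come from the model, the effect is caused by sampling noise alone, and higher-order interactions can make it occur with probability tending to one.

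Contucci, Osabutey and Vernia \cite{COV} estimate the three parameters of the cubic model by inserting empirical cumulants into infinite-volume formulas, and test the method numerically. Theorem \ref{thm:prob} describes the exact ML estimate in that model, which can be stopped by the coexistence surface unless $n\gg N$.

Some ideas in our proofs have a longer history. In the maximum entropy moment problem, it is known that a small remote packet of mass can carry the highest moment \cite{Junk,SP}. Censored limit laws for constrained parameters go back to Chernoff \cite{Chernoff}, although here no constraint is present at finite $N$. We use the standard convexity method for maximizers \cite{HP}, and the count of phases in Theorem \ref{thm:coins} uses the classical duality argument for Chebyshev systems \cite{KS}.

\subsection{Organization}
Section \ref{sec:results} contains the statements and Section \ref{sec:proofs} their proofs. Section \ref{sec:ci} gives a confidence interval for $\beta$ that does not require knowledge of $h$. The Laplace estimates and some facts about the variational function are proved in the appendices.

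\section{Main Results}\label{sec:results}

We observe $n$ independent samples from \eqref{eq:model}. Their average magnetizations are denoted by $x_1,\dots,x_n\in\cM:=\{-1,-1+\frac2N,\dots,1\}$, and $\bar x$ is their mean. The likelihood is maximized over all real values of the coefficients. Polynomials that differ by a constant define the same model and are identified. All limits are as $N\to\infty$.

\subsection{Preparations}
Let $I(x)=\frac12\{(1+x)\log(1+x)+(1-x)\log(1-x)\}$ and $H_f=f-I$ on $[-1,1]$. We follow the terminology of \cite{cmp,MSB}.

\begin{definition}
The \emph{phases} of $f$ are the global maximizers of $H_f$. They lie in $(-1,1)$. We call $f$ \emph{critical} if it has more than one phase, and \emph{regular} if it has a single phase $m$ and $H_f''(m)<0$.
\end{definition}

Thus critical means a point of first-order transition. For a regular $f$ with phase $m$ we write
\[
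\kappa=-H_f''(m),\qquad \Delta(x)=H_f(m)-H_f(x).
\]
The next lemma, proved in Appendix \ref{app:H}, says how far $f$ can move without losing its phase.

\begin{lem}\label{lem:segment}
Let $f$ be regular with phase $m$, and let $g\ne0$ be a polynomial with $g(m)=g'(m)=0$. With infima over $[-1,1]$ and $\inf\emptyset=\infty$, put
\begin{equation}\label{eq:apm}
a_+=\inf_{g(x)>0}\frac{\Delta(x)}{g(x)},\qquad a_-=-\inf_{g(x)<0}\frac{\Delta(x)}{|g(x)|}.
\end{equation}
Then $a_-<0<a_+$, and $m$ is a phase of $f+ag$ if and only if $a_-\le a\le a_+$. For $a_-<a<a_+$ the polynomial $f+ag$ is regular. At a finite endpoint it is not regular, so it is critical if $H_{f+ag}''(m)<0$.
\end{lem}

For the $p$-spin model we write $(b,h)$ for the polynomial $bx^p+hx$. For $m\in(-1,1)$ define
\begin{gather*}
h_m(b)=\tanh^{-1}(m)-pbm^{p-1},\qquad \kappa_m(b)=\frac1{1-m^2}-p(p-1)bm^{p-2},\\
D_m(x)=x^p-m^p-pm^{p-1}(x-m).
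\end{gather*}
The point $m$ is stationary for $H_{b,h}$ exactly when $h=h_m(b)$, and $H_{b,h}''(m)=-\kappa_m(b)$. Apply Lemma \ref{lem:segment} with $f=x\tanh^{-1}(m)$ and $g=D_m$, and call the endpoints $b_-(m)<0<b_+(m)$. Then $m$ is a phase of $(b,h)$ if and only if $h=h_m(b)$ and $b_-(m)\le b\le b_+(m)$. In particular,
\[
b_+(0)=\tilde\beta_p:=\inf_{0<x\le1}I(x)/x^p
\]
is the transition point at zero field, while $b_-(0)$ is $-\tilde\beta_p$ for odd $p$ and $-\infty$ for even $p$.

We write $[t]_a^b=\min\{\max\{t,a\},b\}$. The variables $Z,Z_1,Z_2,\dots$ are independent standard normals, with distribution function $\Phi$. Limit laws may have atoms at $\pm\infty$.

\subsection{Joint ML Estimate from One Sample}
Let $(\hat\beta_N,\hat h_N)$ be the joint ML estimate in the $p$-spin model. If $|\bar x|<1$, the log-likelihood maximized over $h$ is a concave function of $\beta$. When it has no maximizer, we set $\hat\beta_N=+\infty$ or $-\infty$ according as it increases or decreases.

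For odd $p$, let $c_p$ be the root in $(0,1)$ of
\[
(p-1)c^p+pc^{p-1}=1 ,
\]
so that $c_3=\frac12$. Put $B(m)=b_+(m)$ for $m<0$ and $B(m)=b_-(m)$ for $m>0$. By Lemma \ref{lem:odd} and symmetry, $B(m)$ is finite exactly when $|m|<c_p$. The first theorem is deterministic, so it applies whatever the source of the data.

\begin{thm}[One sample]\label{thm:one}
Let $p\ge3$ be odd and $n=1$. Suppose that the observed magnetization $x_N\in\cM$ converges to $m\in(-1,1)$.
\begin{enumerate}
\item If $N\ge2$ and $|x_N|\ge c_p$, the joint ML estimate does not exist. If $|m|\ge c_p$, then $\hat\beta_N\to B(m)=-\sgn(m)\infty$.

\item If $0<|m|<c_p$, the estimate exists for large $N$ and converges to $(B(m),h_m(B(m)))$. This point is critical, with exactly two phases $m$ and $m'$. Moreover,
\begin{equation}\label{eq:second}
\hat\beta_N=B(x_N)-\frac{1+o(1)}{D_m(m')}\,\frac{\log N}{N},\qquad \hat h_N=h_{x_N}(\hat\beta_N)+O(N^{-1}).
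\end{equation}
The fitted probability $\rho_N$ that $\os$ lies in a small fixed neighborhood of $m'$ satisfies
\begin{equation}\label{eq:mass}
N\rho_N\to\binom p2\frac{|m|^{p-2}}{\kappa_m(B(m))\,|D_m(m')|}.
\end{equation}
The function $B$ is smooth near $m$, with $B'(m)=-\kappa_m(B(m))(m'-m)/D_m(m')$.

\item If $\sqrt N x_N\to z\in\R\setminus\{0\}$, the estimate exists for large $N$ and converges to the critical point $(-\sgn(z)\tilde\beta_p,0)$.
\end{enumerate}
\end{thm}

To turn this into a limit law we use \cite[Theorem 2.1]{cmp} and \cite[Theorem 3.1]{MSB}. They show that for all $\beta\ge0$ and $h\in\R$ we have $\os\dto\sum_kw_k\delta_{m_k}$, where the $m_k$ are the phases and, if there are several, $w_k\propto[(1-m_k^2)\kappa_{m_k}(\beta)]^{-1/2}$. They also show that if $\kappa_{m_k}(\beta)>0$, then $\sqrt N(\os-m_k)\dto\cN(0,1/\kappa_{m_k}(\beta))$ conditionally on $\os$ being near $m_k$. Theorem \ref{thm:one} and the delta method give the following.

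\begin{cor}\label{cor:one}
Let $p\ge3$ be odd and $n=1$. For every $\beta\ge0$ and $h\in\R$,
\[
\hat\beta_N\dto\sum_kw_k\,\mu_{m_k},\qquad\text{where }\mu_m=\delta_{B(m)}\text{ for }m\ne0\text{ and }\mu_0=\tfrac12\delta_{\tilde\beta_p}+\tfrac12\delta_{-\tilde\beta_p}.
\]
If $(\beta,h)$ is regular with phase $0<|m|<c_p$, then
\[
\sqrt N(\hat\beta_N-B(m))\dto\cN\big(0,B'(m)^2/\kappa_m(\beta)\big).
\]
\end{cor}

At such a regular point the estimate is therefore asymptotically normal at the usual rate, but around a wrong value, and the wrong value is critical. Repeating the experiment would reproduce the same spurious transition.

\subsection{Joint ML Estimate from Finitely Many Samples}
With two or more samples, the sample variance carries some information about $\beta$.

\begin{thm}[Fixed number of samples]\label{thm:fixed}
Let $p\ge3$ and $n\ge2$ be fixed, and let $(\beta,h)$ be regular with phase $m$.
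\begin{enumerate}
\item If $m\ne0$, the joint ML estimate exists with probability tending to one, and $(\hat\beta_N,\hat h_N)\dto(b,h_m(b))$, where
\[
b=\left[\beta+\frac{\kappa_m(\beta)}{p(p-1)m^{p-2}}\Big(1-\frac nU\Big)\right]_{b_-(m)}^{b_+(m)}
\]
and $U$ is chi-squared with $n-1$ degrees of freedom. The limit is critical exactly when $b\in\{b_-(m),b_+(m)\}$.

\item If $m=0$, then
\[
\hat\beta_N\dto
\begin{cases}
\frac12\delta_{\tilde\beta_p}+\frac12\delta_{-\tilde\beta_p}&\text{if $p$ is odd},\\
\gamma\,\delta_{-\infty}+(1-\gamma)\delta_{\tilde\beta_p}&\text{if $p$ is even}.
\end{cases}
\]
Here $\gamma=\p(\zeta(Z_1,\dots,Z_n)<0)$ and $\zeta(z_1,\dots,z_n)=\frac1n\sum_iz_i^p-\e(\bar z+Z)^p$.
\end{enumerate}
\end{thm}

\subsection{Joint ML Estimate in Mixed Models}
We now let $n=n_N\to\infty$. Fix exponents $1=p_1<\dots<p_d$, let $\cF=\spn(x^{p_1},\dots,x^{p_d})$, and let $\hat f_N$ be the ML estimate over $\cF$. The true $f\in\cF$ is regular with phase $m$.

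Gaussian elimination on Taylor coefficients at $m$ gives a basis $g_1=x-m,\ g_2,\dots,g_d$ of $\{g-g(m):g\in\cF\}$ such that
\[
g_j(x)=(x-m)^{r_j}\big(1+O(|x-m|)\big),\qquad 1=r_1<\dots<r_d=:r .
\]
If $m=0$, then $r_j=p_j$. If $m\neq0$, then $r_j=j$, because the Wronskian of $1,x^{p_1},\dots,x^{p_d}$ is a nonzero multiple of a power of $x$. We assume $r\ge3$ and write
\[
\hat f_N=f+\sum_{j=1}^d\hat a_jg_j,\qquad \eps_j=n^{1/2}N^{1-r_j/2}.
\]
The Fisher information for the $j$-th coefficient is of order $\eps_j^2$, so $g_d$ is the hardest direction to estimate. Let $a_\pm$ be given by \eqref{eq:apm} with $g=g_d$. Let $\Sigma$ be the covariance matrix of $((Z/\sqrt\kappa)^{r_j})_{j\le d}$, which is positive definite, and let $v=\sqrt{(\Sigma^{-1})_{dd}}$.

The coefficients of $\hat f_N$ may diverge, so we need a way to detect a transition at finite $N$. We use the susceptibility $\partial_h\e\,\os$, averaged over additional fields of size at most $N^{-1/2}$:
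\begin{equation}\label{eq:chi}
\chi_N(f)=\frac{\sqrt N}{2}\left(\e_{f+x/\sqrt N}\,\os-\e_{f-x/\sqrt N}\,\os\right).
\end{equation}
At a fixed regular point $\chi_N(f)\to1/\kappa$. At a fixed critical point it diverges, since the two fields select different phases.

\begin{thm}[Probability of a spurious transition]\label{thm:prob}
Suppose $n\to\infty$ and $n/N^{r-2}\to\tau^2$, where $\tau\in[0,\infty]$. Then $\hat f_N$ exists with probability tending to one. In each of the following cases,
\[
\chi_N(\hat f_N)\dto(1-q)\,\delta_{1/\kappa}+q\,\delta_\infty .
\]
\begin{enumerate}
\item If $\tau=\infty$, then $q=0$ and $(\eps_j\hat a_j)_{j\le d}\dto\cN(0,\Sigma^{-1})$. In particular, $\hat f_N$ is consistent.
\item If $0<\tau<\infty$, then $q=\Phi(\tau a_-/v)+\Phi(-\tau a_+/v)>0$ and
\[
\hat f_N\dto f+[vZ/\tau]_{a_-}^{a_+}\,g_d .
\]
This limit is critical with probability $q$.
\item If $\tau=0$, then $q=1$ when $g_d$ changes sign on $[-1,1]$, and $q=\frac12$ when $g_d>0$ on $[-1,1]\setminus\{m\}$.
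\end{enumerate}
If $\tau<\infty$, no estimator is consistent at all points of a neighborhood of $f$.
\end{thm}

The two alternatives in (3) are exhaustive if $r$ is odd, if $m=0$, or if $\cF$ contains all orders up to $p_d$. In general they omit only the borderline case of a nonnegative $g_d$ with a second zero, which we do not treat.

The next theorem locates the estimate when one or more coefficients cannot be estimated.

\begin{thm}[Location of the spurious transition]\label{thm:loc}
Suppose $n\to\infty$, $\eps_{k-1}\to\infty$ and $\eps_k\to0$ for some $2\le k\le d$. Suppose that every nonzero element of $V=\spn(g_k,\dots,g_d)$ changes sign on $[-1,1]$, so that
\[
K=\{g\in V:\ g\le\Delta\text{ on }[-1,1]\}
\]
is compact. Let $K^+$ and $K^-$ be the subsets of $K$ on which the coefficient of $g_k$ is largest and smallest. Then every point of $f+K^+$ and $f+K^-$ is critical. For each sign and all small $\eta>0$,
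\[
\p\big(\mathrm{dist}(\hat f_N,f+K^\pm)<\eta\big)\to\tfrac12 .
\]
\end{thm}

The extremal problem can force many phases to coexist, even when the data have no dependence at all.

\begin{thm}[Fitting fair coins]\label{thm:coins}
Let $p\ge3$ be odd, $\cF=\spn(x,x^3,\dots,x^p)$ and $f=0$. Let $\ell\in\{3,5,\dots,p\}$ and suppose
\[
\max\{1,N^{\ell-4}\}\ll n\ll N^{\ell-2}.
\]
Among the polynomials $g\in\spn(x^\ell,x^{\ell+2},\dots,x^p)$ with $|g|\le I$ on $[-1,1]$, a unique one, $g_*$, has the largest coefficient of $x^\ell$. We have
\[
\hat f_N\dto\tfrac12\delta_{g_*}+\tfrac12\delta_{-g_*},
\]
and each of $\pm g_*$ has exactly $s+1$ phases, where $s=\frac{p-\ell}2+1$.
\end{thm}

Here $s$ is the number of couplings whose Fisher information tends to zero, so each of them produces one spurious phase. For $\ell=3$ there are $\frac{p+1}2$ phases, and no polynomial of degree at most $p$ has more.

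\subsection{Summarizing the Phase Diagram}
For $\cF=\spn(x,x^2,\dots,x^p)$ we may take $g_j=(x-m)^j$, and then $v^2=\kappa^p/p!$. At every regular point, the probability $q$ of a spurious transition is as follows.

\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{c|c|c}
number of samples & $p$ odd & $p$ even\\ \hline
$1\ll n\ll N^{p-2}$ & $1$ & $\frac12$\\
$n\sim\tau^2N^{p-2}$ & $\Phi(\tau a_-/v)+\Phi(-\tau a_+/v)$ & $\Phi(-\tau a_+/v)$\\
$n\gg N^{p-2}$ & $0$ & $0$
\end{tabular}
\end{center}

For instance, for the cubic model fitted to fair coins, $q=2\Phi(-\sqrt6\,\tilde\beta_3\tau)$ with $\tilde\beta_3\approx0.672$. This is about $0.10$ when $n=N$.

\section{Proofs of the Main Results}\label{sec:proofs}

The likelihood equations require the fitted model to reproduce the empirical moments of the magnetization. With few samples, the noise in the highest moment can exceed what a change of shape of a single well of $H_f$ can supply, as long as that well remains the dominant one. The missing amount must then come from a remote well of small mass. Since this mass is only polynomially small, the two wells have almost the same height. We make this precise in two ways.
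\begin{itemize}
\item For fixed $n$, we find the sign of the derivative of the profile likelihood (Sections \ref{sec:profile} and \ref{sec:pfone}).
\item For $n\to\infty$, we linearize the likelihood equations near the true phase and study the remainder (Sections \ref{sec:local}--\ref{sec:pfcoins}).
\end{itemize}

Write $\pi_f(x)=\p_f(\os=x)$. Since $2^{-N}\binom{N}{N(1+x)/2}$ lies between $e^{-NI(x)}/(N+1)$ and $e^{-NI(x)}$, we have, for every $f$ and every $x\in\cM$,
\begin{equation}\label{eq:ldp}
\Big|\log\pi_f(x)-N\big(H_f(x)-\max_{\cM}H_f\big)\Big|\le2\log(N+1).
\end{equation}
We also need a standard Laplace estimate, similar to those in \cite{cmp,MSB}. It is proved in Appendix \ref{app:laplace}.

\begin{lem}\label{lem:laplace}
Let $f_N\to f$ be polynomials of bounded degree. Let $A\subseteq[-1,1]$ be a closed interval on which $H_f$ has a unique maximizer $m$. Suppose that $m$ is interior to $A$ and that $\kappa=-H_f''(m)>0$. Then for large $N$ the function $H_{f_N}$ has a unique maximizer $m_N$ on $A$, we have $m_N\to m$, and the following hold.
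\begin{enumerate}
\item Under $\p_{f_N}(\,\cdot\mid\os\in A)$, the variable $\sqrt N(\os-m_N)$ converges to $\cN(0,1/\kappa)$ together with all its exponential moments, and the mean of $\os$ is $m_N+O(N^{-1})$.
\item The contribution of $\{\os\in A\}$ to $Z_N(f_N)$ is of exact order $e^{NH_{f_N}(m_N)}$.
\item If $f$ is regular with phase $m$, then $\sup_N\e_f\exp\{(1-\delta)N\Delta(\os)+t\sqrt N|\os-m|\}<\infty$ for all $\delta,t>0$.
\end{enumerate}
\end{lem}

\subsection{The Profile Likelihood and Proof of Theorem \ref{thm:fixed}}\label{sec:profile}

\begin{prop}\label{prop:profile}
Fix $p\ge3$ and $n\ge1$. Let $x_1,\dots,x_n\in\cM$ be deterministic sequences converging to $m\in(-1,1)$. Define $b_0\in[-\infty,\infty]$ under either of the following assumptions.
\begin{enumerate}
\item[(a)] $m\ne0$ and $\frac Nn\sum_i(x_i-\bar x)^2\to\lambda<\infty$. If $\lambda>0$, let $b_0$ solve $\kappa_m(b_0)=1/\lambda$. If $\lambda=0$, let $b_0=-\sgn(m^{p-2})\infty$.
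\item[(b)] $m=0$, $\sqrt Nx_i\to z_i\in\R$ for all $i$, and $\zeta(z)\ne0$. Let $b_0=\sgn(\zeta(z))\infty$.
\end{enumerate}
Then $\hat\beta_N\to b_*:=[b_0]_{b_-(m)}^{b_+(m)}$. If $b_*$ is finite, the joint estimate exists for large $N$ and $\hat h_N\to h_m(b_*)$.
\end{prop}

\begin{proof}
Write $b_\pm=b_\pm(m)$. Let $h_N(b)$ be the unique solution of $\e_{b,h}\os=\bar x$, and put $L_N(b)=\frac1n\sum_i\log\pi_{b,h_N(b)}(x_i)$. Up to normalization this is the profile log-likelihood. It is smooth and concave, and because the means are matched,
\begin{equation}\label{eq:Lprime}
L_N'(b)=N\Big(\frac1n\sum_iD_t(x_i)-\e_{b,h_N(b)}D_t(\os)\Big)\qquad\text{for every }t.
\end{equation}

We first show that
\begin{equation}\label{eq:hconv}
b_N\to b\in[b_-,b_+]\cap\R\quad\text{implies}\quad h_N(b_N)\to h_m(b).
\end{equation}
Since $m$ is a phase of $(b,h_m(b))$, for $\eta>0$ all phases of $(b,h_m(b)+\eta)$ are larger than $m$. By \eqref{eq:ldp}, the mean of $\os$ at $(b_N,h_m(b)+\eta)$ eventually exceeds $\bar x$. The same argument applies with $-\eta$, and \eqref{eq:hconv} follows because the mean increases with $h$.

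Fix $b\in(b_-,b_+)$, so that $(b,h_m(b))$ is regular. By \eqref{eq:hconv} and Lemma \ref{lem:laplace}(1), under $\p_{b,h_N(b)}$ the variable $\sqrt N(\os-\bar x)$ converges to $\cN(0,1/\kappa_m(b))$ with all moments. In case (a), take $t=\bar x$ in \eqref{eq:Lprime} and use
\begin{equation}\label{eq:Dtaylor}
D_t(x)=\binom p2t^{p-2}(x-t)^2+O(|x-t|^3).
\end{equation}
This gives $L_N'(b)\to\binom p2m^{p-2}(\lambda-1/\kappa_m(b))$, which has the sign of $b_0-b$. In case (b), take $t=0$. Since $\kappa_0(b)=1$, we get $N^{p/2-1}L_N'(b)\to\zeta(z)$, which again has the sign of $b_0-b$.

Now fix $b\notin[b_-,b_+]$. The function $h\mapsto\max H_{b,h}-H_{b,h}(m)$ is continuous and positive, and grows linearly as $|h|\to\infty$. So it is at least $c(1+|h|)$ for some $c>0$. Replacing $m$ by $x_i$, and the maximum by the maximum over $\cM$, changes it by $o(1)(1+|h|)$, uniformly in $h$. By \eqref{eq:ldp}, $L_N(b)\le-cN/2$ for large $N$. On the other hand, evaluating the likelihood at $(0,h_m(0))$ gives $L_N(0)\ge-o(N)$. By concavity, $L_N'(b)$ eventually has the sign of $-b$.

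So for every $b\notin\{b_-,b_+,b_0\}$, the derivative $L_N'(b)$ eventually has the sign of $b_*-b$. This proves $\hat\beta_N\to b_*$, and \eqref{eq:hconv} gives the limit of $\hat h_N$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:fixed}]
By Lemma \ref{lem:laplace} and Skorokhod's representation, we may assume that $\sqrt N(x_i-m)\to Z_i/\sqrt{\kappa_m(\beta)}$ almost surely.

If $m\ne0$, Proposition \ref{prop:profile}(a) applies with $\lambda=U/(n\kappa_m(\beta))$, where $U=\sum_i(Z_i-\bar Z)^2$. Solving $\kappa_m(b_0)=1/\lambda$ gives the stated limit $b$. Since $b$ lies between $\beta$ and $b_0$, we have $\kappa_m(b)>0$. By Lemma \ref{lem:segment}, the limit is critical exactly at the endpoints.

If $m=0$, note that $\zeta$ is a nonzero polynomial, because $\zeta(t,\dots,t)=t^p-\e(t+Z)^p$. So $\zeta(Z_1,\dots,Z_n)\ne0$ almost surely, and Proposition \ref{prop:profile}(b) applies. For odd $p$ the polynomial $\zeta$ is odd, so its two signs are equally likely.
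\end{proof}

\subsection{Proof of Theorem \ref{thm:one}}\label{sec:pfone}
Write $\hat\e$ and $\hat H$ for the expectation and the function $H$ of the fitted model. The likelihood equations are equivalent to
\begin{equation}\label{eq:two}
\hat\e\,\os=x_N,\qquad \hat\e\,D_{x_N}(\os)=0 .
\end{equation}
The first is impossible if $|x_N|=1$. If $c_p\le|x_N|<1$, then by Lemma \ref{lem:odd} and symmetry $D_{x_N}$ has constant sign and at most two zeros on $[-1,1]$. So the second is impossible for $N\ge2$.

The limits of the estimate in (1) and (2) are Proposition \ref{prop:profile}(a) with $\lambda=0$. Part (3) follows from Proposition \ref{prop:profile}(b) and Lemma \ref{lem:segment}, since $\zeta(z)=-\sum_{j\ge1}\binom p{2j}z^{p-2j}\e Z^{2j}$ has the sign of $-z$.

It remains to prove the other assertions of (2). By the symmetry $(b,h,\sigma)\mapsto(-b,-h,-\sigma)$ we may assume $m<0$. Then $b_*=B(m)>0$ and $\kappa_*:=\kappa_m(b_*)>0$. By Lemmas \ref{lem:segment} and \ref{lem:odd}, the point $(b_*,h_m(b_*))$ is critical, with exactly two phases $m,m'$, and $H''<0$ at both. Equality of the two heights reads
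\[
b_*D_m(m')=I(m')-I(m)-I'(m)(m'-m),
\]
so $D_m(m')>0$. Cut $[-1,1]$ at an irrational point between the phases into closed intervals $A\ni m$ and $A'\ni m'$. Define
\[
\phi(b,t)=\max_{A'}H_{b,h_t(b)}-H_{b,h_t(b)}(t)=\max_{y\in A'}\big\{bD_t(y)-I(y)+I(t)+I'(t)(y-t)\big\}.
\]
By the implicit function theorem, $\phi$ is smooth near $(b_*,m)$. At that point
\[
\phi=0,\qquad \partial_b\phi=D_m(m'),\qquad\partial_t\phi=\kappa_*(m'-m).
\]
So its zero set is locally the graph of a smooth positive function of $t$. On this graph $t$ is the maximizer over $A$ and ties with the maximizer over $A'$, so the model is critical with $t$ as a phase. By Lemma \ref{lem:segment} the function is $b_+(t)=B(t)$. This proves that $B$ is smooth and gives $B'(m)$.

Let $\hat m$ be the maximizer of $\hat H$ on $A$. By \eqref{eq:ldp}, up to an exponentially small error, $\rho_N$ is the fitted probability of $A'$, and we take this as its definition. By Lemma \ref{lem:laplace}(1) on $A$ and on $A'$, the first equation of \eqref{eq:two} becomes
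\[
0=(1-\rho_N)\big(\hat m-x_N+O(N^{-1})\big)+\rho_N\big(m'-m+o(1)\big).
\]
Since $\hat m-x_N\to0$, this gives $\rho_N\to0$ and then $\hat m-x_N=O(\rho_N+N^{-1})$. By \eqref{eq:Dtaylor}, the second equation becomes
\[
0=\binom p2\frac{m^{p-2}+o(1)}{N\kappa_*}+O(\rho_N^2)+\rho_N\big(D_m(m')+o(1)\big),
\]
which proves \eqref{eq:mass}. It follows that $\hat m-x_N=O(N^{-1})$, and so
\[
\hat h_N-h_{x_N}(\hat\beta_N)=\hat H'(x_N)=O(N^{-1}).
\]
Finally, Lemma \ref{lem:laplace}(2) gives $N(\max_{A'}\hat H-\hat H(\hat m))=\log\rho_N+O(1)$. Combining these estimates,
\[
\phi(\hat\beta_N,x_N)=-\frac{\log N}N+O(N^{-1}).
\]
As $\phi(B(x_N),x_N)=0$, the mean value theorem in $b$ yields \eqref{eq:second}. \qed

\subsection{The Likelihood in Local Coordinates}\label{sec:local}
From now on $n\to\infty$ and $\e=\e_f$. Put
\[
Y=\sqrt N(\os-m),\qquad G_j=N^{r_j/2}\big(g_j(\os)-\e g_j(\os)\big),\qquad X_u=\frac{u\cdot G}{\sqrt n}\quad(u\in\R^d).
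\]
By Lemma \ref{lem:laplace}, $Y$ has bounded exponential moments and $|G|\le C(1+|Y|)^r$. Moreover, $G$ converges in law and in moments to a centered vector with covariance $\Sigma$. Define
\[
g_u=\sum_j\frac{u_j}{\eps_j}\,g_j .
\]
Then $Ng_u(\os)-X_u$ is a constant of size $O(|u|/\sqrt n)$. Hence the log-likelihood ratio of $f+g_u$ against $f$ is
\[
\mathcal L_N(u)=u\cdot W_N-\Lambda_N(u),\qquad\Lambda_N(u)=n\log\e e^{X_u},
\]
where $W_N$ is $n^{-1/2}$ times the sum of $G$ over the $n$ samples. For $N\ge p_d$ this function is strictly concave.

Lyapunov's central limit theorem gives $W_N\dto\cN(0,\Sigma)$, and the estimate is a function of $W_N$. By Skorokhod's representation we may assume that $W_N\to w\sim\cN(0,\Sigma)$ almost surely. We argue for a fixed realization, so that expectations below are only over $\sigma$.

\begin{lem}\label{lem:lin}
Let $u_N\to u$ and $X=X_{u_N}$, and let $A$ be a neighborhood of $m$ in $[-1,1]$.
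\begin{enumerate}
\item $\liminf\Lambda_N(u_N)\ge\frac12u^\top\Sigma u$.
\item If $\e[e^{X+|Y|};\os\in A]$ is bounded, then $\sqrt n\,\e[G(e^X-1);\os\in A]\to\Sigma u$. If in addition $A=[-1,1]$, then $\Lambda_N(u_N)\to\frac12u^\top\Sigma u$ and $\nabla\Lambda_N(u_N)\to\Sigma u$.
\item Suppose that for some $\delta,C>0$ and all large $N$,
\begin{equation}\label{eq:dom}
g_{u_N}\le(1-\delta)\Delta+C/N\quad\text{on }A.
\end{equation}
Then $\e[e^{X+t|Y|};\os\in A]$ is bounded for every $t>0$.
\end{enumerate}
The same holds along subsequences.
\end{lem}

\begin{proof}
Since $\e X=0$, we have $n(\e e^X-1)=\e[n(e^X-1-X)]$. The integrand is nonnegative and differs from $\frac12(u\cdot G)^2$ by a term that tends to zero in probability. Fatou's lemma gives (1).

For (2), both $|\sqrt n\,G(e^X-1)|$ and $n(e^X-1-X)$ are at most $C(1+|Y|)^{2r}(1+e^X)$. Their integrals over $\{|Y|>M,\ \os\in A\}$ are therefore at most $C'\sup_{y>M}(1+y)^{2r}e^{-y}$, uniformly in $N$. On $\{|Y|\le M\}$, the quantities $\sqrt n\,G(e^X-1)$ and $n(e^X-1-X)$ differ from $G(u\cdot G)$ and $\frac12(u\cdot G)^2$ by a uniform $o(1)$. Let $N\to\infty$ and then $M\to\infty$. For the last assertion use
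\begin{equation}\label{eq:grad}
\nabla\Lambda_N(u_N)=\sqrt n\,\e[G(e^X-1)]\big/\e e^X .
\end{equation}
Part (3) follows from Lemma \ref{lem:laplace}(3).
\end{proof}

When checking \eqref{eq:dom} we use two consequences of $\Delta\ge c(x-m)^2$. For bounded $u_1$ and any $\delta>0$,
\begin{equation}\label{eq:easy}
|u_1g_1/\eps_1|\le\delta\Delta+C_\delta/N,\qquad\text{and}\qquad|g_j|\le C|x-m|^{r_j-2}\Delta\quad(j\ge2).
\end{equation}

\begin{lem}\label{lem:tight}
For large $N$, the function $\mathcal L_N$ has a maximizer $\hat u=(\eps_j\hat a_j)_j$, and $\hat u$ is bounded. With $\hat X=X_{\hat u}$ and $\hat g=g_{\hat u}$, we have $\e e^{\hat X}\to1$ and
\begin{equation}\label{eq:barrier}
\hat g\le\Delta+O(N^{-1}\log N)\quad\text{uniformly on }\cM .
\end{equation}
\end{lem}

\begin{proof}
Choose $R$ such that $u\cdot w-\frac12u^\top\Sigma u<0$ whenever $|u|=R$. By Lemma \ref{lem:lin}(1) and compactness, $\mathcal L_N<0=\mathcal L_N(0)$ on this sphere for large $N$. By concavity the maximizer exists and $|\hat u|<R$.

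Next, $0\le\Lambda_N(\hat u)\le\hat u\cdot W_N=O(1)$, so $\e e^{\hat X}\to1$. Thus $\pi_f(x)e^{N\hat g(x)}\le2$ on $\cM$ for large $N$. By \eqref{eq:ldp}, $\pi_f(x)\ge(N+1)^{-2}e^{-N\Delta(x)}$, and \eqref{eq:barrier} follows.
\end{proof}

\subsection{Proof of Theorem \ref{thm:prob}}
Existence is part of Lemma \ref{lem:tight}. Note that $\eps_d\to\tau$, and that $\eps_d/\eps_j\to0$ for $j<d$. Let $\xi=\Sigma^{-1}w$. Then $\xi\sim\cN(0,\Sigma^{-1})$ and $\xi_d\sim\cN(0,v^2)$.

Call $u\in\R^d$ \emph{admissible} in either of the following cases:
\begin{itemize}
\item $\tau>0$ and $a_-<u_d/\tau<a_+$, where $u_d/\infty=0$;
\item $\tau=0$, $u_d<0$, and $g_d>0$ on $[-1,1]\setminus\{m\}$.
\end{itemize}
The admissible set is open, and in every case of the theorem $q=\p(\xi\text{ is not admissible})$.

\medskip
\noindent\emph{Step 1: if $u_N\to u$ and $u$ is admissible, then \eqref{eq:dom} holds on $[-1,1]$.}
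Suppose $\tau>0$. For small $\delta$ and large $N$, the last term of $g_{u_N}$ is at most $(1-3\delta)\Delta$, by the definition of $a_\pm$. The coefficients of $g_2,\dots,g_{d-1}$ tend to zero, so by \eqref{eq:easy} the other terms add up to at most $2\delta\Delta+C/N$.

Suppose $\tau=0$. Then $g_d\ge c|x-m|^r$, and with $y=\sqrt N(x-m)$,
\[
Ng_{u_N}(x)\le n^{-1/2}\Big(-c'|y|^r+C\sum_{j<d}|y|^{r_j}\Big)\le C'.
\]

\medskip
\noindent\emph{Step 2: if $\xi$ is admissible, then $\hat u\to\xi$ and $\chi_N(\hat f_N)\to1/\kappa$.}
Take any small closed ball around $\xi$ consisting of admissible points. By Step 1 and Lemma \ref{lem:lin}, $\mathcal L_N$ converges uniformly on the ball to
\[
\mathcal L(u)=u\cdot w-\tfrac12u^\top\Sigma u,
\]
whose unique maximizer is $\xi$. So for large $N$, $\mathcal L_N$ is smaller on the boundary of the ball than at $\xi$. By concavity $\hat u$ lies in the ball. Hence $\hat u\to\xi$.

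Let $\psi_N(t)=\log\e_{\hat f_N}e^{tY}$. This function is convex, and \eqref{eq:chi} reads
\begin{equation}\label{eq:chipsi}
\chi_N(\hat f_N)=\tfrac12\big(\psi_N'(1)-\psi_N'(-1)\big).
\end{equation}
On $\{|Y|\le M\}$ we have $\hat X\to0$ uniformly, while Step 1 and Lemma \ref{lem:lin}(3) control the tails. Thus $\psi_N(t)\to t^2/(2\kappa)$ for every $t$. By convexity the derivatives converge too, and $\chi_N(\hat f_N)\to1/\kappa$.

\medskip
\noindent\emph{Step 3: for almost every inadmissible $\xi$, we have $\chi_N(\hat f_N)\to\infty$.}
Here $\tau<\infty$. If $\tau>0$, then $\xi_d/\tau\notin[a_-,a_+]$ outside a null set. If $\tau=0$, then under either alternative of (3), $\xi_dg_d$ takes a positive value unless $\xi_d=0$. In both cases
\begin{equation}\label{eq:violate}
\xi_dg_d(x)>\tau\Delta(x)\quad\text{for some }x\in[-1,1].
\end{equation}
Suppose that $\chi_N(\hat f_N)$ is bounded along a subsequence, and pass to a further subsequence on which $\hat u\to u$. The first likelihood equation gives $\psi_N'(0)=\e Y+W_{N,1}/\sqrt n\to0$. By convexity and \eqref{eq:chipsi},
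\[
\psi_N(\pm1)\le\pm\psi_N'(\pm1)\le2\chi_N(\hat f_N)+|\psi_N'(0)| .
\]
Since $\e e^{\hat X}\to1$, it follows that $\e e^{\hat X+|Y|}$ is bounded. Lemma \ref{lem:lin}(2) and the equation $W_N=\nabla\Lambda_N(\hat u)$ now give $w=\Sigma u$, that is, $u=\xi$. Therefore $\eps_d\hat g\to\xi_dg_d$ uniformly on $[-1,1]$. Multiplying \eqref{eq:barrier} by $\eps_d$ and passing to the limit gives $\xi_dg_d\le\tau\Delta$ on $[-1,1]$, contrary to \eqref{eq:violate}.

Steps 2 and 3 prove the limit law of $\chi_N(\hat f_N)$ in all cases. They also prove (1), since every $\xi$ is admissible when $\tau=\infty$.

\medskip
\noindent\emph{Step 4: the limit of $\hat f_N$ when $0<\tau<\infty$.}
Let $\hat u\to u$ along a subsequence. Then $\hat g\to(u_d/\tau)g_d$, so \eqref{eq:barrier} gives $a_-\le u_d/\tau\le a_+$. For every admissible $u'$, Step 1 and Lemma \ref{lem:lin} give
\[
\mathcal L(u')=\lim\mathcal L_N(u')\le\limsup\mathcal L_N(\hat u)\le\mathcal L(u).
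\]
So $u$ maximizes $\mathcal L$ over the set $\{a_-\le u_d/\tau\le a_+\}$. The maximum of $\mathcal L$ over the first $d-1$ coordinates is a constant minus $(u_d-\xi_d)^2/(2v^2)$. Hence $u_d/\tau=[\xi_d/\tau]_{a_-}^{a_+}$. Since $g_d''(m)=0$, Lemma \ref{lem:segment} shows that the finite endpoints are critical. Also $a_+<\infty$, because $g_d$ is positive just to the right of $m$. This proves (2).

\medskip
\noindent\emph{Step 5: no consistent estimator exists when $\tau<\infty$.}
Take $a\ne0$ with $2a\in(a_-,a_+)$, and let $u_N=(0,\dots,0,a\eps_d)$. The likelihood ratio of $f+ag_d$ against $f$ has second moment $\exp\{\Lambda_N(2u_N)-2\Lambda_N(u_N)\}$. This is bounded by Lemma \ref{lem:lin}, because $g_{2u_N}=2ag_d$ satisfies \eqref{eq:dom} and $\Lambda_N\ge0$. So the law of the data under $f+ag_d$ is contiguous to that under $f$, and no estimator is consistent at both points. \qed

\subsection{Proof of Theorem \ref{thm:loc}}\label{sec:pfloc}
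For $g\in V$, let $\alpha(g)$ be the coefficient of $g_k$. Since $n\to\infty$ and $\eps_k\to0$, we have $r_k\ge3$. By \eqref{eq:easy}, $K$ is a neighborhood of $0$ in $V$. So $\alpha>0$ on $K^+$ and $\alpha<0$ on $K^-$. If $g\in K^\pm$, then $ag\notin K$ for $a>1$, and $g''(m)=0$. By Lemma \ref{lem:segment}, $f+g$ is critical.

By Lemma \ref{lem:tight}, $\hat a_j\to0$ for $j<k$. The sequence $\hat g$ is bounded. Indeed, otherwise \eqref{eq:barrier} would make a subsequential limit of $\hat g/\|\hat g\|$ a nonzero, nonpositive element of $V$. Consider any subsequence along which $\hat u\to u$ and $\hat g\to g^*$. Then $g^*\in K$ by \eqref{eq:barrier}, and $u_j=\lim\eps_j\hat a_j=0$ for $j\ge k$.

By \eqref{eq:easy} and $r_k\ge3$, the polynomials $\hat g$ satisfy \eqref{eq:dom} on a small fixed interval $A$ around $m$. We rescale the part of the fitted law that lies outside $A$:
\[
\nu_N=n^{1/2}N^{r_k/2}\,\pi_{\hat f_N}\big|_{A^c}.
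\]
By \eqref{eq:grad}, the likelihood equation gives $\sqrt n\,\e[G(e^{\hat X}-1)]\to w$. The contribution of $A$ tends to $\Sigma u$ by Lemma \ref{lem:lin}. Also $\sqrt n\,\e[|G|;\os\notin A]\to0$, because this event is exponentially unlikely and $n$ is at most a power of $N$. Hence, with $\theta=w-\Sigma u$,
\begin{equation}\label{eq:far}
N^{(r_j-r_k)/2}\int\big(g_j-\e g_j(\os)\big)\,d\nu_N\to\theta_j,\qquad 1\le j\le d .
\end{equation}

We claim that the total mass of $\nu_N$ is bounded. By \eqref{eq:ldp}, for each $\eta>0$ the $\nu_N$-mass of $\{\Delta-g^*\ge\eta\}$ tends to zero. Take $\eta=\frac12\inf_{A^c}\Delta$. On the rest of $A^c$ we then have $g^*\ge\eta$, while $\e g^*(\os)\to0$. But $\int(g^*-\e g^*(\os))\,d\nu_N$ is bounded, by \eqref{eq:far} for $j\ge k$. This proves the claim.

Along a further subsequence, $\nu_N$ therefore converges weakly to a finite measure $\nu$ with
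\begin{equation}\label{eq:support}
\operatorname{supp}\nu\subseteq\{x\ne m:\ g^*(x)=\Delta(x)\}.
\end{equation}
Now \eqref{eq:far} gives $\theta_j=0$ for $j<k$, as well as $\int g_k\,d\nu=\theta_k$ and $\int g_j\,d\nu=0$ for $j>k$. Thus
\begin{equation}\label{eq:dual}
\int g\,d\nu=\theta_k\,\alpha(g)\qquad\text{for all }g\in V.
\end{equation}
Let $J=\{1,\dots,k-1\}$. Since $\theta_J=0$ and $u$ vanishes outside $J$,
\[
\theta_k=w_k-\Sigma_{kJ}\Sigma_{JJ}^{-1}w_J .
\]
So $\theta_k$ does not depend on the subsequence, and it is a centered normal variable with positive variance. For any $g\in K$, \eqref{eq:support} and \eqref{eq:dual} give
\begin{equation}\label{eq:kkt}
\theta_k\alpha(g)=\int g\,d\nu\le\int\Delta\,d\nu=\int g^*\,d\nu=\theta_k\alpha(g^*).
\end{equation}
Therefore all limit points of $\hat g$ lie in $K^+$ if $\theta_k>0$, and in $K^-$ if $\theta_k<0$. Each event has probability $\frac12$. \qed

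\subsection{Proof of Theorem \ref{thm:coins}}\label{sec:pfcoins}
Here $m=0$, $\Delta=I$ and $g_j=x^{2j-1}$. Theorem \ref{thm:loc} applies with $r_k=\ell$ and
\[
V=\{x^\ell Q(x^2):\ \deg Q\le s-1\},
\]
since a nonzero odd polynomial changes sign. We have $K=\{g\in V:|g|\le I\}$ and $K^-=-K^+$.

Take a realization with $\theta_k>0$, and let $g^*\in K^+$ and $\nu$ be as in Section \ref{sec:pfloc}. The support of $\nu$ has at least $s$ points. Otherwise the polynomial $x^\ell\prod_{t\in\operatorname{supp}\nu}(1-x^2/t^2)$ would belong to $V$, have $\alpha=1$ and integrate to zero, contrary to \eqref{eq:dual}. The points of the support have distinct squares, because $g^*$ is odd and is positive at each of them.

For any $g\in K^+$ there is equality in \eqref{eq:kkt}, so $g=I=g^*$ on $\operatorname{supp}\nu$. Writing $g-g^*=x^\ell Q(x^2)$, we see that $Q$ has $s$ distinct roots, and so $Q=0$. Thus $K^+$ is a single point $g_*$, and Theorem \ref{thm:loc} gives the limit law. The phases of $g_*$ include $0$ and $\operatorname{supp}\nu$, so there are at least $s+1$ of them.

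Conversely, if $g_*$ has $M$ phases, then $H_{g_*}'$ has at least $2M-1$ zeros. By Rolle's theorem,
\[
P(x):=(1-x^2)H_{g_*}''(x)=(1-x^2)g_*''(x)-1
\]
has at least $2M-2$ distinct zeros. Now $P'(x)=x^{\ell-3}R(x^2)$ with $R\ne0$ and $\deg R\le s$. Since $\ell-3$ is even, $P'$ changes sign at most $2s$ times, so $P$ has at most $2s+1$ distinct real zeros. Hence $M\le s+1$. The same count holds for $-g_*$ by reflection.

For an arbitrary Hamiltonian of degree at most $p$, the polynomial $P$ is nonzero and has degree at most $p$. So $2M-2\le p$, which gives the bound $M\le\frac{p+1}2$ stated after the theorem. \qed

\begin{remark}
The proof shows that each spurious phase has fitted mass of exact order $n^{-1/2}N^{-\ell/2}$, which is $o(1/n)$. So $n$ fresh samples from the fitted model would not reveal it. It does affect the dynamics. Suppose $\hat f_N$ converges to a critical point, and pick a value between two phases that is not itself a phase. By \eqref{eq:ldp}, both sides of this value have fitted probability $e^{-o(N)}$, while a small neighborhood of it has probability at most $e^{-cN}$. By the bottleneck bound, the Glauber dynamics of the fitted model then needs exponential time to mix, even if the data are independent coins.
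\end{remark}

\section{Constructing Confidence Intervals}\label{sec:ci}

The results above show that a fitted parameter on the critical curve is not, by itself, evidence of a phase transition. An interval for $\beta$ with $h$ unknown can instead be based on the sample variance, before any censoring. Fix $n\ge2$, put $S_N=N\sum_i(x_i-\bar x)^2$, and let $t_\eta$ be the $\eta$-quantile of the chi-squared law with $n-1$ degrees of freedom. Define
\[
J_N=\big\{b\in\R:\ t_{\eta/2}\le\kappa_{\bar x}(b)\,S_N\le t_{1-\eta/2}\big\}.
\]
This is an interval, since $\kappa_{\bar x}(b)$ is affine in $b$. At a regular point of the $p$-spin model, Lemma \ref{lem:laplace} shows that $\kappa_{\bar x}(\beta)S_N$ converges to that chi-squared law. Hence $\p(\beta\in J_N)\to1-\eta$. When $m\ne0$, the length of $J_N$ is bounded in probability, although it does not shrink as $N$ grows with $n$ fixed.

\appendix

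\section{Proof of Lemma \ref{lem:laplace}}\label{app:laplace}
The functions $H_{f_N}$ converge to $H_f$ uniformly on $[-1,1]$, and with all derivatives near $m$. So for large $N$ the maximizer $m_N$ on $A$ is unique, $m_N\to m$, and $\kappa_N:=-H_{f_N}''(m_N)\to\kappa$. Moreover, for some $0<c<\kappa/4$,
\[
H_{f_N}(x)\le H_{f_N}(m_N)-c(x-m_N)^2\qquad\text{on }A.
\]
For $x\in A\cap\cM$, put $y=\sqrt N(x-m_N)$ and
\[
\omega(x)=2^{-N}\binom N{N(1+x)/2}e^{Nf_N(x)-NH_{f_N}(m_N)} .
\]
Then $\omega(x)\le e^{N(H_{f_N}(x)-H_{f_N}(m_N))}\le e^{-cy^2}$. So the points outside a small fixed neighborhood of $m$ make an exponentially small contribution, even after multiplication by $e^{t|y|}$. Inside the neighborhood, Stirling's formula and a Taylor expansion give
\begin{align*}
\omega(x)&=\sqrt{\frac2{\pi N(1-x^2)}}\;e^{N(H_{f_N}(x)-H_{f_N}(m_N))}\big(1+O(N^{-1})\big)\\
&=\sqrt{\frac2{\pi N(1-m_N^2)}}\,\Big(e^{-\kappa_Ny^2/2}+O\big(N^{-1/2}(1+|y|^3)e^{-cy^2}\big)\Big).
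\end{align*}
The values of $y$ form a grid of mesh $2N^{-1/2}$. The Riemann sums of $e^{ty-\kappa_Ny^2/2}$ and $ye^{-\kappa_Ny^2/2}$ on this grid differ from the integrals by $O(N^{-1/2})$, since these functions have bounded variation. This gives (2) and the convergence of the moment generating function. It also shows that the conditional mean of $y$ is $O(N^{-1/2})$, which completes (1).

For (3), take $f_N=f$ and $A=[-1,1]$. The estimates above show that $\pi_f(x)\le CN^{-1/2}e^{-N\Delta(x)}$ near $m$, and $\pi_f(x)\le Ce^{-N\Delta(x)}$ everywhere. Since $N\Delta\ge cy^2$, the expectation in (3) is at most a constant times a Riemann sum of $e^{-\delta cy^2+t|y|}$, plus an exponentially small term. \qed

\section{Properties of the Function $H$}\label{app:H}

\begin{proof}[Proof of Lemma \ref{lem:segment}]
The point $m$ is a phase of $f+ag$ if and only if $\Delta-ag\ge0$ on $[-1,1]$, that is, $a_-\le a\le a_+$. The polynomial $f+ag$ is regular with phase $m$ if and only if $\Delta-ag\ge\delta(x-m)^2$ for some $\delta>0$. Since $|g|\le C(x-m)^2$, the second condition is open in $a$. It holds at $a=0$, so $a_-<0<a_+$. By openness it fails at a finite endpoint. If $a_-<a<a_+$, write $a=ta'$ with $0\le t<1$ and $a'\in(a_-,a_+)$. Then $\Delta-ag\ge(1-t)\Delta$, so the condition holds at $a$.
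\end{proof}

Part (2) of the next lemma is known from \cite{cmp}; we include the short proof.

\begin{lem}\label{lem:odd}
Let $p\ge3$ be odd.
\begin{enumerate}
\item For $-1<m<0$, the function $D_m$ takes a positive value on $[-1,1]$ if and only if $|m|<c_p$. Otherwise it has at most two zeros there.
\item If $b>0$ and $(b,h)$ is critical, then it has exactly two phases, and $H_{b,h}''<0$ at both.
\end{enumerate}
\end{lem}

\begin{proof}
We have $D_m'(x)=p(x^{p-1}-m^{p-1})$. So $D_m$ increases to $0$ on $[-1,m]$, decreases on $[m,|m|]$, and increases on $[|m|,1]$. Part (1) follows from $D_m(1)=1-p|m|^{p-1}-(p-1)|m|^p$.

For (2), the equation $H_{b,h}''(x)=0$ reads $p(p-1)bx^{p-2}(1-x^2)=1$. It has no solution in $(-1,0]$. On $(0,1)$ the logarithm of the left side has negative second derivative, so there are at most two solutions, counted with multiplicity. Hence $H_{b,h}'$ has at most three zeros, counted with multiplicity. Two phases and a minimizer between them account for all three. So there is no further phase, and these zeros are simple.
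\end{proof}

\end{document}
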